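\documentclass[onecolumn,twoside,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}

\newcommand\de{\mathrm{d}}
\newcommand\E{\mathbb{E}}
\newcommand\Pp{\mathbb{P}}
\newcommand\cE{\mathcal{E}}
\newcommand\cP{\mathcal{P}}
\newcommand\cC{\mathcal{C}}
\newcommand\cT{\mathcal{T}}
\newcommand\cN{\mathcal{N}}
\newcommand\He{\mathcal{H}}
\newcommand\qEA{q_{\mathrm{EA}}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\artanh{\operatorname{artanh}}

\begin{document}

\title{Marginal stability of the M\'ezard-Parisi saddle-point\\ in zero-field Viana-Bray and L\'evy spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Below the freezing temperature $T_c$ the replica-symmetric saddle-point of a diluted spin glass is unstable, and the saddle-point that replaces it is expected to be marginally stable. We prove this in zero field for Ising models with symmetric couplings, including the Viana-Bray model with integrable couplings and the L\'evy spin glass with $1<\alpha<2$. The M\'ezard-Parisi functional has a unique minimizer in a completed space of multi-overlaps, and its Hessian there is non-negative. For every $0<T\le T_c$ the spectrum of the Hessian reaches zero. Moreover, the cavity expression for the squared connected correlation within a pure state, summed over all spins at distance $r$, stays above a positive constant independent of $r$. The same holds in a centered Gaussian random field wherever the minimizer is not replica symmetric. Uniform fields are not treated.
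\end{abstract}
\maketitle

\section{Introduction}

The high-temperature solution of a mean-field spin glass loses its stability when one eigenvalue of the fluctuation matrix, the replicon, passes through zero \cite{AT}. An ordinary magnet regains a positive eigenvalue below its transition. In a spin glass the replicon is believed to remain zero, so that the whole low-temperature phase is critical. For the Sherrington-Kirkpatrick (SK) model this {\em marginal stability} was found in the replica analysis of Parisi's solution \cite{TAK,DK}. There the replicon condition follows by differentiating a scalar self-consistency equation along the support of the Parisi measure. That this support is an interval in zero field was recently proved by Lopatto \cite{Lop}.

Much less is known for models with non-Gaussian local fields, such as the Viana-Bray (VB) model \cite{VB} and the L\'evy spin glass \cite{CB,JEM}. Janzen and Engel \cite{JE} block-diagonalized their Hessian at the replica-symmetric (RS) saddle-point. They expressed the replicon through an integral operator and found that it turns negative just below $T_c$. The high-temperature phase is understood rigorously \cite{GT,CKS}. At low temperature the order parameter is the hierarchy of distributions introduced by M\'ezard and Parisi (MP) \cite{MP}. Their variational formula for the free energy, known as a bound since \cite{FL,PT}, has now been proved \cite{Pan,OAI}. The formula does not tell, however, what becomes of the replicon at the optimum. Marginal stability at finite connectivity is discussed as a conjecture by Parisi \cite{Par}; see also \cite{Con}.

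In this paper we prove marginal stability for both models in zero field, at all temperatures below $T_c$. We also cover Gaussian random fields. No expansion in $T_c-T$ or in the inverse connectivity is involved.

The argument has three parts. First, merging two spins into one acts on multi-overlaps by commuting self-adjoint contractions. Since a site with a Poisson number of neighbors is the merger of two identical halves, the linearized cavity map is a positive operator. This leads to uniqueness and stability. Second, the same splitting shows that the Edwards-Anderson overlap is not isolated from the smaller overlaps. Third, we deform the solution by merging its last few levels. The cavity map never creates new levels, so this deformation cannot decay under iteration. Hence there is a zero mode, and we identify it with the correlations inside a pure state.

Several ingredients have precursors for fully connected models. Uniqueness of the Parisi minimizer is due to Auffinger and Chen \cite{AC}. Convexity of the site term for centered Ising spins was proved, by a different method, by Chen, Issa and Mourrat \cite{CIM}. The link between massless modes and reparametrizations of the hierarchy is familiar in replica field theory \cite{TKD}. Our contraction estimate is a standard device for positive definite functions on semigroups \cite{BCR}.

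Section \ref{basic} fixes the notation and states the results. Section \ref{merge} develops the operator calculus and section \ref{stab} proves stability. Section \ref{top} deals with the overlaps close to $\qEA$, and section \ref{repl} proves marginality. Open problems are listed in section \ref{sum}. Two technical steps and the passage to finite systems are given in the appendices.

\section{Basic Equations}\label{basic}

We consider Ising spins with the Hamiltonian
\begin{equation}\label{ham}
H(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_i h_i\sigma_i ,\qquad
\E e^{ipJ_{ij}}=\exp\Big(-\frac1N\int(1-\cos pJ)\,\nu(\de J)\Big).
\end{equation}
Couplings and fields are independent. The $h_i$ are centered Gaussian with variance $v\ge0$, so that $v=0$ is the case of zero field. Throughout, $0<\beta=1/T<\infty$, and $\nu$ is a non-zero symmetric measure on $\mathbb R\setminus\{0\}$ with
\begin{equation}\label{nu}
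\int\min(J^2,|J|)\,\nu(\de J)<\infty .
\end{equation}
The VB model has $\nu=\kappa p$, where $\kappa$ is the mean connectivity and $p$ the law of a bond. The L\'evy spin glass has $\nu(\de J)\propto|J|^{-1-\alpha}\de J$, and (\ref{nu}) means $1<\alpha<2$. We write
\[
\theta=\tanh\beta J,\qquad t_k=\int\theta^k\,\de\nu\qquad(k=2,4,\dots).
\]
The $t_k$ are positive and decrease to zero. The freezing temperature is defined by $t_2=1$. By a {\em truncation} of $\nu$ we mean its restriction to a set $\{1/R\le|J|\le R\}$.

\subsection*{The M\'ezard-Parisi functional}

A {\em trial state} $A$ consists of exponents $0=m_0<m_1<\dots<m_L<1$, random variables $\omega_0,\dots,\omega_L$, and a magnetization $s=s(\omega_0,\dots,\omega_L)$ with $\sup|s|<1$. We assume that $s$ carries an independent fair sign, which is part of $\omega_0$. Take the infinitely branching tree of depth $L$ and put $\omega_0$ at its root. At each vertex of depth $l$ draw $\omega_l$ independently, conditionally on the values at its ancestors. This defines $s^\gamma$ for every leaf $\gamma$. Let $w_\gamma$ be the weights of the Ruelle cascade with parameters $m_1,\dots,m_L$. The MP functional is
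\begin{equation}\label{P}
\cP(A)=\E\ln\sum_\gamma w_\gamma\,\frac12\sum_{\sigma=\pm1}(1+\sigma\tanh\beta h)\prod_i(1+\sigma\theta_is_i^\gamma)
-\frac12\int\E\ln\sum_\gamma w_\gamma(1+\theta s_1^\gamma s_2^\gamma)\,\de\nu .
\end{equation}
Here the $J_i$ form a Poisson process of intensity $\nu$, and the $s_i$ are independent copies of the array $s$. For infinite $\nu$ one takes the limit over truncations. The MP formula reads
\begin{equation}\label{MP}
\lim_{N\to\infty}\frac1N\E\ln Z_N=\E\ln2\cosh\beta h+\frac12\int\ln\cosh\beta J\,\de\nu+\inf_A\cP(A).
\end{equation}
For finite $\nu$ see \cite{FL,PT,Pan,OAI}; our conventions on $s$ do not affect the infimum. The formula extends to (\ref{nu}), because deleting a symmetric part $\lambda$ of $\nu$ changes either side by at most $2\int\ln\cosh\beta J\,\de\lambda$. Equation (\ref{MP}) is the reason to study $\cP$, but it is not used in the proofs of Theorems \ref{T1} and \ref{T2}.

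All cascades can be coupled through the Bolthausen-Sznitman coalescent \cite{BS,book}. Let $x_{ab}=e^{-\tau_{ab}}$, where $\tau_{ab}$ is the coalescence time of replicas $a$ and $b$. Replicas sampled from the weights $w_\gamma$ then share their ancestor of depth $l$ exactly when $x_{ab}\ge m_l$. We use the following standard facts.
\begin{itemize}
\item The variable $x_{12}$ is uniform on $(0,1)$.
\item With probability $1/2$ the variables $x_{12},x_{13}$ are equal and uniform. Otherwise they are independent and uniform.
\item The same holds for $x_{12},x_{34}$, with probability $1/3$ of equality. In case of equality, $x_{ab}\ge x_{12}$ for all $a,b\le4$.
\end{itemize}

The multi-overlap $Q_k(A)=\E(s^1\cdots s^k\mid(x_{ab}))$ of $k$ replicas is a function of $(x_{ab})_{a,b\le k}$. It vanishes for odd $k$. We write $Q_I$ for the multi-overlap of a set $I$ of replicas. Let $\mathcal F_y$ be generated by the $\omega_l$ with $m_l\le y$, and put $s_y=\E(s|\mathcal F_y)$. The pair overlap is the non-decreasing function $q_A(y)=\E s_y^2$.

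We identify $A$ with the vector $(Q_2(A),Q_4(A),\dots)$ and introduce the scalar product
\[
(u,u')=\sum_{k=2,4,\dots}\frac1k\,\E\,u_ku'_k .
\]
Any two states can be put on a common set of exponents. Expanding the logarithm then gives
\begin{equation}\label{edge}
\E\ln\sum_\gamma w_\gamma(1+s^\gamma s'^\gamma)=-(A,A').
\end{equation}
Let $V$ be the closed linear span of the trial states and $\cC\subset V$ their closure. The set $\cC$ is convex, since states may be mixed at the root. Multiplying $s$ by $\theta$ acts as $D_\theta=\sum_k\theta^kP_k$, where $P_k$ projects on the $k$th component. It follows that each $P_k$ preserves $V$. Also $P_2V=L^2(0,1)$, because $q_A$ can be a multiple of any step $1_{[y,1)}$. We set
\[
K=\int D_\theta\,\de\nu=\sum_kt_kP_k,\qquad\|u\|_K^2=(u,Ku).
\]
On $\cC$ we have $\|A\|_K^2\le\sum_kt_k/k=\int\ln\cosh\beta J\,\de\nu<\infty$. Convergence in $\|\cdot\|_K$ on $\cC$ therefore means $L^2$ convergence of every $Q_k$.

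\begin{theorem}[Stability]\label{T1}
Let $\nu$ be symmetric and satisfy (\ref{nu}), and let $v\ge0$. The functional $\cP$ extends continuously to $\cC$ and has a unique minimizer $A_*$ there. Every minimizing sequence converges to $A_*$ in $\|\cdot\|_K$. There is a self-adjoint operator $\He$ on $V$ such that
\[
\frac{\de^2}{\de t^2}\cP(A_*+t\zeta)\Big|_{t=0+}=(K^{1/2}\zeta,\He K^{1/2}\zeta)\qquad\text{for all }\zeta\in\cC-A_* ,
\]
and $0\le\He\le1$ on all of $V$.
\end{theorem}

By polarization this identity determines the Hessian $\He$. Minimality by itself would give non-negativity only on the directions $\cC-A_*$, which do not form a linear space.

Let $q$ be the pair overlap of $A_*$, and put $\qEA=q(1-)$. We call a minimizing sequence of trial states {\em reduced} if $\E s_n^2\to\qEA$. This condition says that the leaves represent pure states and are not subdivided further by levels with exponent close to one. Reduced sequences exist. Indeed, replace $s_n$ by $(s_n)_y$, which changes $Q_k$ only on an event of probability at most $k^2(1-y)$. Then let $y\uparrow1$ slowly through continuity points of $q$.

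To define correlations we join $r+1$ spins into a chain. In the state $\gamma$ its partition function is
\begin{equation}\label{chain}
Z^\gamma=\sum_{\sigma_0,\dots,\sigma_r}\prod_{i=0}^r\frac{1+s_i^\gamma\sigma_i}2\prod_{i=1}^r(1+\theta_i\sigma_{i-1}\sigma_i).
\end{equation}
Let $\Cov_\gamma$ be the covariance in this chain, and set
\begin{equation}\label{G}
G_r(A)=\int\E\,\frac{\sum_\gamma w_\gamma Z^\gamma\Cov_\gamma(\sigma_0,\sigma_r)^2}{\sum_\gamma w_\gamma Z^\gamma}\,\nu(\de J_1)\cdots\nu(\de J_r).
\end{equation}
This is the cavity expression for the squared connected correlation within a state, summed over the spins at distance $r$. Its sum over $r$ is the spin-glass susceptibility $\chi_{SG}$ of a pure state.

\begin{theorem}[Marginality]\label{T2}
Under the assumptions of Theorem \ref{T1}, $G_r(A_n)$ has the same limit $G_r$ along all reduced minimizing sequences. There is a positive measure $\rho$ on $[0,1]$ with $G_r=\int\mu^r\rho(\de\mu)$.

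(a) If $v=0$ and $t_2\le1$, then $A_*=0$, $\He=1-K$ and $G_r=t_2^r$.

(b) Suppose that $v=0$ and $t_2\ge1$, or that $v>0$ and $q$ is not constant. Then $0$ belongs to the spectrum of $\He$, and
\[
c\le G_r\le1\qquad\text{for all }r\ge0,
\]
where $c>0$ depends only on $\beta$ and $\nu$. In particular $\rho(\{1\})\ge c$ and $\chi_{SG}=\infty$.
\end{theorem}

\subsection*{Examples}

In the paramagnetic phase $\He$ has the eigenvalues $1-t_k$. These are the even eigenvalues found in \cite{JE}. For a general chain, differentiating the cavity recursion with $u(h,J)=\beta^{-1}\artanh(\theta\tanh\beta h)$ gives
\begin{equation}\label{cov}
\Cov_\gamma(\sigma_0,\sigma_r)=\big(1-\langle\sigma_r\rangle_\gamma^2\big)\prod_{i=1}^r\partial_hu(\cdot,J_i),\qquad|\partial_hu(\cdot,J_i)|\le|\theta_i| .
\end{equation}
For an RS state, $G_r$ is therefore generated by the $r$th power of the operator with weight $(\partial_hu)^2$ that defines the de Almeida-Thouless line in \cite{JE,JEM}. The measure $\rho$ takes the place of its spectral measure when replica symmetry is broken.

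For the VB model with $J=\pm1$ and $\kappa>1$ in zero field, marginality holds exactly when $\kappa\tanh^2\beta\ge1$. Appendix \ref{finite} expresses $G_r$ for this model through the correlations of weakly perturbed finite systems.

For the L\'evy spin glass $t_2=(T_c/T)^\alpha$. In zero field $\chi_{SG}=T^\alpha/(T^\alpha-T_c^\alpha)$ above $T_c$, as in \cite{JE}. By Theorem \ref{T2} it remains infinite at all lower temperatures.

\section{The cavity map}\label{merge}

We first recall how cascades are tilted; see Theorems 2.9 and 4.4 of \cite{book}. For a bounded function $X$ of $\omega_0,\dots,\omega_L$ put $X_L=X$ and
\[X_{l-1}=\frac1{m_l}\ln\E\big(e^{m_lX_l}\mid\omega_0,\dots,\omega_{l-1}\big).
\]
Then $\cE X:=\E X_0=\E\ln\sum_\gamma w_\gamma e^{X^\gamma}$. The tilted law $\Pp^X$ has the log-density
\begin{equation}\label{tilt}
\sum_{l=1}^Lm_l(X_l-X_{l-1})=m_LX-\sum_{l<L}(m_{l+1}-m_l)X_l ,
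\end{equation}
whose modulus is at most $\sup X-\inf X$. Sampling replicas with weights proportional to $w_\gamma e^{X^\gamma}$ has the same law as sampling them with weights $w_\gamma$ and drawing the $\omega_l$ from $\Pp^X$. The recursion gives
\[
\cE(X+Y)=\cE X+\cE^XY,\qquad(\Pp^X)^Y=\Pp^{X+Y}.
\]
For functions of independent arrays, $\cE$ is additive and the tilt factorizes.

The {\em merger} $A*A'$ of two trial states has the magnetization $(s+s')/(1+ss')$, under the product law tilted by $\ln(1+ss')$.

\begin{lemma}\label{L1}
The merger extends to a commutative and associative operation on $\cC$. It is affine in each argument and has the unit $0$. For every $C\in\cC$ there is a self-adjoint operator $M_C$ on $V$ with $\|M_C\|\le1$ such that, for $A,B,C'\in\cC$,
\begin{equation}\label{M}
A*C=C+M_CA,\qquad M_{C*C'}=M_CM_{C'},\qquad(M_B-M_A)C=(M_C-1)(B-A).
\end{equation}
The map $C\mapsto M_C$ is affine and strongly continuous.
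\end{lemma}
\begin{pf}
Merging three trial states with magnetizations $a,b,c$, in any order, produces the tilt by $\ln(1+ab+ac+bc)$. This proves associativity. By (\ref{edge}),
\[
-\cE\ln(1+ab+ac+bc)=(A,C)+(A*C,B)=(B,C)+(B*C,A).
\]
Hence $(A*C-C,B)=(A,B*C-C)$. The map $A\mapsto A*C-C$ therefore extends to a well-defined symmetric operator $M_C$ on the span of the trial states. The other identities in (\ref{M}) follow from associativity and commutativity.

If $|s|\le\tanh R$, then $\|A\|^2\le\ln\cosh R\le R$. The fields $\artanh s$ add under merging, so $\|M_C^nu\|=O(\sqrt n)$ for each $u$ in the span. By Cauchy-Schwarz this sequence is log-convex in $n$. Thus $\|M_Cu\|\le\|u\|$. In particular the merger is 1-Lipschitz in each argument, and it extends to $\cC$. The last identity in (\ref{M}) gives the strongly continuous extension of $M_C$.
\end{pf}

For a finite measure $\lambda\le\nu$, let $\cN_\lambda A$ be the average of $D_{\theta_1}A*\dots*D_{\theta_n}A$ over a Poisson process of intensity $\lambda$. Adding a neighbor changes this vector by at most $\theta^2\|A\|$. The definition therefore extends by truncation to all $\lambda\le\nu$. Write $\zeta=B-A$, $A_t=A+t\zeta$ and $C_t=C*\cN_\lambda A_t$. Differentiating the Poisson series and then removing the truncation, we obtain
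\begin{equation}\label{dN}
\frac{\de C_t}{\de t}=\int(C_t*D_\theta B-C_t*D_\theta A)\,\de\lambda=M_{C_t}K_\lambda\zeta,\qquad K_\lambda=\int D_\theta\,\de\lambda .
\end{equation}
Let $H_v\in\cC$ be the state with $L=0$ and $s=\tanh\beta h$, where $h$ is Gaussian with variance $v$. For $0<a\le1$ we put
\[
\cT_aA=H_{av}*\cN_{a\nu}A .
\]
The cavity map is $\cT=\cT_1$. By (\ref{dN}), $\|\cT B-\cT A\|\le\sqrt{t_2}\,\|\zeta\|_K$.

Write $\cP(A)=\frac12\|A\|_K^2-\psi(A)$, where $-\psi$ is the first term of (\ref{P}). Attaching a neighbor in the state $B$ to a site in the state $C$ increases $\psi$ by $(C,D_\theta B)$. For $f(t)=\cP(A_t)$ we therefore have
\begin{equation}\label{df}
f'(t)=(A_t-\cT A_t,K\zeta),\qquad f''(t)=\|\zeta\|_K^2-(K\zeta,M_{\cT A_t}K\zeta).
\end{equation}
The first formula shows that $\cP$ is Lipschitz for $\|\cdot\|_K$. So $\cP$ is bounded and extends to $\cC$, and (\ref{df}) extends with it.

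Splitting the neighbors and the field into two independent halves gives $\cT A=\cT_{1/2}A*\cT_{1/2}A$. Hence $M_{\cT A}=M_{\cT_{1/2}A}^2\ge0$ and $f''\le\|\zeta\|_K^2$. With $B=\cT A$ this yields
\begin{equation}\label{desc}
\cP(\cT A)\le\cP(A)-\tfrac12\|\cT A-A\|_K^2 .
\end{equation}

We also need estimates that are uniform in the genealogy. Put
\[
S_C=K^{1/2}M_CK^{1/2},\qquad d(A,B)=\sum_k2^{-k}\|Q_k(A)-Q_k(B)\|_\infty .
\]

\begin{lemma}\label{L2}
(a) The map $C\mapsto S_C$ is uniformly continuous from $d$ to the operator norm. If $\|C_n-C\|_K\to0$, then $S_{C_n}\to S_C$ strongly.

(b) The maps $A\mapsto C*\cN_\lambda A$ are uniformly continuous for $d$, uniformly in $C\in\cC$ and $\lambda\le\nu$. Moreover $\|Q_j(C*\cN_\lambda A)-Q_j(C)\|_\infty\le c_j\int\theta^2\de\lambda$.

(c) There are trial states $F$ for which $\|M_FK^{1/2}\|$ is arbitrarily small.
\end{lemma}
\begin{pf}
Let $\langle\cdot\rangle$ denote the average over replicas with weights $w_\gamma$, and let $c$ be the magnetization of $C$. For a bounded function $g$ of the genealogy of $j$ replicas, the tilting property gives
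\[
\E\,gQ_j(C*D_\theta A)=\E\Big[\Big\langle g\prod_{a\le j}(c^a+\theta s^a)\Big\rangle\big(1+\theta\langle cs\rangle\big)^{-j}\Big].
\]
Comparing the coefficients of $\theta^k$, we find
\begin{equation}\label{block}
P_jM_CP_ku=\sum_{I\subset\{1,\dots,j\},\ n=k-|I|\ge0}\binom{-j}{n}\,
\E\big(u_{I\cup I'}\,Q_{I^c\cup I'}(C)\,\big|\,(x_{ab})_{a,b\le j}\big),
\end{equation}
where $I^c=\{1,\dots,j\}\setminus I$ and $I'=\{j+1,\dots,j+n\}$. By continuity this holds for all $C\in\cC$ and $u\in V$. The moduli of the coefficients add up to a number $b_{jk}\le2^j(k+1)^j$.

Both statements of (a) hold for each block (\ref{block}), the second by dominated convergence. They hold for $S_C$ because $\|M_C\|\le1$ and $t_k\to0$.

For (b), equations (\ref{dN}) and (\ref{block}) give
\[
\|Q_j(C*\cN_\lambda A)-Q_j(C*\cN_\lambda B)\|_\infty\le\int\min\Big\{2,\sum_{k=2,4,\dots}b_{jk}\theta^k\|Q_k(A)-Q_k(B)\|_\infty\Big\}\de\lambda .
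\]
The integrand is at most $c_j\theta^2$, and for each $\theta$ it tends to zero with $d(A,B)$. The second claim is the case $B=0$.

For (c), let $F_y$ have $L=0$ and $s=\pm\tanh y$. By (a), $S_{F_y}$ converges in norm as $|y|\to\infty$. Its limit is zero, because $Q_j(F_y*A)$ and $Q_j(F_y)$ both tend to one for every trial state $A$. Let $F$ be the average of $F_y$ over $y$ uniform in $[-R,R]$. With an independent copy $y'$,
\[
\|M_FK^{1/2}\|^2=\|S_{F*F}\|\le\E\|S_{F_{y+y'}}\| ,
\]
which tends to zero as $R\to\infty$.
\end{pf}

\section{Stability of the saddle-point}\label{stab}

Let $A,B\in\cC$ satisfy $\cP(A),\cP(B)\le\inf\cP+\epsilon$, and keep the notation $\zeta$, $A_t$, $f$. We split a site into four parts and set
\[
U=\cT_{1/4}A,\qquad U'=\cT_{1/4}B,\qquad\xi=U'-U,\qquad z=(M_{U'}-M_U)\xi .
\]
From (\ref{M}) we get, for every $C\in\cC$,
\begin{equation}\label{test}
(z,C)=(\xi,M_C\xi)-\|\xi\|^2,\qquad\cT B-\cT A=\sum_{i=0}^3M_U^iM_{U'}^{3-i}\xi .
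\end{equation}

\begin{lemma}\label{L3}
$\|z\|^2\le2\epsilon+\sqrt\epsilon\,\|\zeta\|_K$.
\end{lemma}
\begin{pf}
Put $R_t=\cT_{1/2}A_t$. By (\ref{dN}) and (\ref{df}), $\frac{\de^2}{\de t^2}\psi(A_t)=4\|R_t'\|^2$. A site whose neighbors are in the state $A_{1/2}$ is the merger of a half-site for $A$ and a half-site for $B$. So $\psi(A_{1/2})$ is the sum of the contributions of these halves, of $(R_0,R_1)$, and of a constant depending only on the field. Splitting $\psi(A)$ and $\psi(B)$ in the same way gives
\[
\psi(A)+\psi(B)-2\psi(A_{1/2})=\|R_1-R_0\|^2 .
\]
The quadratic part of $f$ cancels on the left-hand side of the next equation, and we obtain
\[
f(0)+f(1)-2f(\tfrac12)+\frac{f'(0)-f'(1)}4=\int_0^1\|R_t'\|^2\de t-\|R_1-R_0\|^2\ge\|R_0-2R_{1/2}+R_1\|^2 .
\]
The inequality follows from Cauchy-Schwarz on the two halves of $[0,1]$ and the parallelogram law. The last vector is $U*U-2\,U*U'+U'*U'=z$. Finally $f(\frac12)\ge\inf\cP$, and $|f'(0)|,|f'(1)|\le\sqrt{2\epsilon}\,\|\zeta\|_K$ by (\ref{df}) and (\ref{desc}).
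\end{pf}

\noindent{\it Proof of Theorem \ref{T1}.} Fix $F$ with $\|M_FK^{1/2}\|\le1/(4\sqrt{t_2})$. By (\ref{desc}) and (\ref{test}),
\[
\|\zeta\|_K\le2\sqrt{2\epsilon}+4\sqrt{t_2}\,\|\xi\| .
\]
So either $\|\zeta\|_K\le4\sqrt{2\epsilon}$ or $\|\zeta\|_K\le8\sqrt{t_2}\,\|\xi\|$. Consider the second case. We have $\xi=\frac14\int_0^1M_{\cT_{1/4}A_t}K\zeta\,\de t$, and the operators $M$ commute. Hence
\[
\|M_F\xi\|\le\tfrac14\|M_FK^{1/2}\|\,\|\zeta\|_K\le\tfrac12\|\xi\| .
\]
Now (\ref{test}) gives $\|\xi\|^2\le2\|F\|\,\|z\|$. Since $\|\zeta\|_K$ is bounded, Lemma \ref{L3} shows that in both cases $\|\zeta\|_K\to0$ as $\epsilon\to0$, uniformly in $A$ and $B$.

Thus a minimizing sequence $A_n$ is Cauchy for $\|\cdot\|_K$, and $\cT A_n$ converges in $V$ to some $A_*\in\cC$. By (\ref{desc}), $\|A_n-A_*\|_K\to0$. It follows that $A_*$ is the unique minimizer and that $\cT A_*=A_*$. By (\ref{df}) the Hessian is
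\[
\He=1-S,\qquad S=S_{A_*}\ge0 .
\]

It remains to prove $S\le1$. Take $A=A_*$ and any $B\in\cC$. Equation (\ref{dN}) and strong continuity give, by induction on $n$,
\[
\cT^nA_t=A_*+t(M_{A_*}K)^n\zeta+o(t)\qquad(t\downarrow0).
\]
On the other hand (\ref{desc}) implies
\[
\sum_{n\ge0}\|\cT^{n+1}A_t-\cT^nA_t\|_K^2\le2\big(\cP(A_t)-\cP(A_*)\big)\le t^2\|\zeta\|_K^2 .
\]
Therefore $\sum_n\|S^n(1-S)K^{1/2}\zeta\|^2<\infty$, and the spectral projection of $S$ on $(1,\infty)$ annihilates $K^{1/2}\zeta$. These vectors span a dense subspace of $V$, because $0\in\cC$ and $K$ is injective. \hfill$\square$

\section{The overlaps close to $\qEA$}\label{top}

For a trial state $A$ and $0\le x\le x'\le1$ we define the {\em collapsed state} $A[x,x']$. It has the magnetization $s_{x'}$, and all levels with exponent in $(x,x']$ are merged into one level with exponent $x$. It has no level above $x$.

\begin{lemma}\label{L4}
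Divide $k$ replicas into clusters by the relation $x_{ab}\ge x$. For a cluster $I$ with at least two elements, let $y_I$ and $y_I'$ be the smallest and the largest $x_{ab}$ with distinct $a,b\in I$. Then
\[
|Q_k(A)-Q_k(A[x,x'])|\le\sum_I\binom{|I|}2\Big(|q_A(y_I)-q_A(x')|+q_A(y_I')-q_A(y_I)\Big)\le k^2\big(\E s^2-q_A(x)\big).
\]
\end{lemma}
\begin{pf}
Given the variables with exponent at most $x$, the clusters are independent, so we may change one cluster at a time. Singletons are unaffected. If $s$ and all $s+\delta_a$ lie in $[-1,1]$, then
\[
\Big|\prod_{a\le j}(s+\delta_a)-s^j-s^{j-1}\sum_a\delta_a\Big|\le\sum_{a<b}|\delta_a\delta_b| .
\]
In a cluster $I$, we may replace $\prod_{a\in I}s^a$ by $\prod_{a\in I}s^a_{y_I'}$ without error. We then replace this product by $s_{y_I}^{|I|}$, and finally by $s_{x'}^{|I|}$. In both steps the $\delta_a$ are martingale increments. The linear terms have conditional mean zero, and $\E\delta_a^2$ is the corresponding increment of $q_A$.
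\end{pf}

Put $\Delta=\qEA-q$. Let $x_*$ be the infimum of the zeros of $\Delta$ in $(0,1)$, with $x_*=1$ if there are none. Suppose that $x_*<1$ and that $A_n$ is a reduced minimizing sequence. The first bound of Lemma \ref{L4} shows that $A_n[x_*,1]$ is also minimizing. In particular $A_*$ is replica symmetric if $q$ is constant.

\begin{proposition}\label{P1}
(a) If $v=0$ and $t_2>1$, then $q$ is not constant.

(b) If $v\ge0$ and $q$ is not constant, then $\Delta(x)\to0$ as $x\uparrow x_*$.
\end{proposition}

Part (a) is proved in appendix \ref{RS}. For (b), let $A^c$ be the state $A$ with all exponents divided by $c$. Appendix \ref{resc} shows that, as $\delta\downarrow0$,
\begin{equation}\label{scale}
\cP(A^{1-\delta})+\cP(A^{1+\delta})-2\cP(A)\le o(\delta),\qquad\|A^{1-\delta}-A\|_K^2=O(\delta),
\end{equation}
uniformly over all trial states with $m_L<1-\delta$.

\medskip\noindent{\it Proof of (b).} We may assume that $m=x_*$ lies in $(0,1)$. Suppose that $\Delta(m-)>0$. Take a minimizing sequence $A_n$ without levels above $m$, and put $B_n=A_n^{1-\delta}$ and $m'=m/(1-\delta)$. We first let $n\to\infty$ and then $\delta\to0$. By (\ref{scale}), $\cP(B_n)\le\inf\cP+o(\delta)$. Lemma \ref{L3} for the pair $A_n,B_n$ therefore gives $\|z\|^2=o(\delta)$.

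We test $z$ against frozen spins. Let $\Phi_y$ have as its magnetization a fair sign with exponent $y$. For $0<x\le y<1$, equation (\ref{edge}) gives
\[
(\Phi_x,D_\theta\Phi_y)=-\frac1y\ln\frac{(1+\theta)^y+(1-\theta)^y}2\ \longrightarrow\ \Big(\frac1y-1\Big)\ln2\qquad(\theta\uparrow1).
\]
So $\Phi_y=\lim_{\theta\uparrow1}D_\theta\Phi_y$ belongs to $\cC$, and $\|\Phi_{m'}-\Phi_m\|^2=(\delta/m)\ln2$. In a merger the later sign is forced to agree with the earlier one, so that $\Phi_x*\Phi_y=\Phi_x$. Hence $\Pi=M_{\Phi_{m'}}-M_{\Phi_m}$ is an orthogonal projection. From (\ref{test}),
\begin{equation}\label{small}
\|\Pi(\cT A_n-\cT B_n)\|^2\le16\|\Pi\xi\|^2=16\,(z,\Phi_{m'}-\Phi_m)=o(\delta).
\end{equation}

We now bound the pair component of this vector from below at $y\in(m,m')$. At such $y$, the pair overlap of $\Phi_m*C$ equals one for every $C$. The component is therefore
\[
g_n(y)=q_{\Phi_{m'}*\cT A_n}(y)-q_{\Phi_{m'}*\cT B_n}(y).
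\]
Fix $\eta>0$. Truncate $\nu$, and replace the site by the state $0$ whenever its degree or its field is too large. By Lemma \ref{L2}(b) we can do this so that the two overlaps in $g_n$, as well as $q_{\cT A_n}$, change by at most $\eta$, uniformly in $n$ and $\delta$. The truncated $\cT A_n$ is a trial state with some magnetization $s$ and law $\Pp^X$, where $|X|$ is bounded in terms of $\eta$.

No level lies above $m'$, so in the merger with $\Phi_{m'}$ we may integrate its sign first. The conditional mean of this sign is $a(s)=\tanh(m'\artanh s)$. The remaining variables are tilted by
\[
Y=\frac1{m'}\ln\frac{(1+s)^{m'}+(1-s)^{m'}}2,\qquad-\frac{\ln2}m\le Y\le0 .
\]
For $A_n$ the overlap at $y$ is the mean of $a(s)^2$ under $\Pp^{X+Y}$. For $B_n$ it is the mean of $\E(a(s)|\mathcal F_{(1-\delta)y})^2$ under $\Pp^{(X+Y)/(1-\delta)}$, where the tilt and the filtration refer to the exponents of $A_n$. By (\ref{tilt}) these two laws have relative density $1+O_\eta(\delta)$. Up to $O_\eta(\delta)$, the difference of the two overlaps is thus the mean conditional variance of $a(s)$ under $\Pp^{X+Y}$.

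We have $a'\ge m$, and $\Pp^{X+Y}\ge2^{-1/m}\Pp^X$. With $c_0=m^22^{-1/m}$ it follows that
\[
g_n(y)\ge c_0\big[q_{\cT A_n}(y)-q_{\cT A_n}((1-\delta)y)\big]-4\eta-O_\eta(\delta).
\]
For almost every $y\in(m,m')$ the bracket converges to $\Delta((1-\delta)y)\ge\Delta(m-)$. Choose $\eta$ small and then $\delta$ small. Then $\liminf_ng_n\ge c_0\Delta(m-)/2$ almost everywhere on an interval of length at least $m\delta$. This contradicts (\ref{small}). \hfill$\square$

\section{The replicon}\label{repl}

We first identify $G_r$ with matrix elements of powers of $S$.

\begin{lemma}\label{L5}
Let $e$ run through a sequence of unit vectors in $P_2V$ supported in intervals $W$. Assume that $|W|\to0$ and that the left endpoints $x$ are continuity points of $q$ with $\Delta(x)\to0$. Then, for every reduced minimizing sequence, both of the following limits exist and
\[
\lim_nG_r(A_n)=\lim_W\,t_2^{-1}(e,S^{r+1}e).
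\]
\end{lemma}
\begin{pf}
Fix a trial state $A$ and couplings $\theta_1,\dots,\theta_r$. Put $\mathcal M=M_AD_{\theta_r}M_A\cdots D_{\theta_1}M_A$. Merge independent probes $D_\epsilon B$ and $D_{\epsilon'}B'$ into the two ends of the chain (\ref{chain}). When the spins are summed from left to right, the last probe contributes $-(D_{\epsilon'}B',C)$ to $\cE\ln Z$, where
\[
C=A*D_{\theta_r}\big(\cdots A*D_{\theta_1}(A*D_\epsilon B)\big).
\]
By (\ref{M}), the coefficient of $\epsilon^2\epsilon'^2$ in $\cE\ln Z$ is $-(P_2B',\mathcal MP_2B)$.

Alternatively we may first tilt by the chain without probes. Let $a,b,c$ be the means of $\sigma_0$, $\sigma_r$ and $\sigma_0\sigma_r$ in a given leaf. The probes, with magnetizations $s$ and $s'$, then add the term
\[
\E\ln\langle1+\epsilon sa+\epsilon's'b+\epsilon\epsilon'ss'c\rangle .
\]
Compare the coefficients of $\epsilon^2\epsilon'^2$, and extend by bilinearity and continuity. With $e_{ij}=e(x_{ij})$ and superscripts labeling replicas, we find
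\[
(e,\mathcal Me)=\E\Big[\tfrac12(e_{12})^2c^1c^2-2\,e_{12}e_{13}\,c^1a^2b^3+\tfrac32\,e_{12}e_{34}\,a^1a^2b^3b^4\Big].
\]
The events on which the two arguments of $e$ differ contribute at most $2(\int|e|)^2\le4|W|$. On the remaining events all the replicas involved share $\mathcal F_x$.

Suppose that the couplings are bounded. Then the tilt has a bounded density, and $a,b,c$ are Lipschitz functions of $s_0,\dots,s_r$. Replacing each $s_i$ by its untilted conditional mean given $\mathcal F_x$ therefore costs $O((\E s^2-q_A(x))^{1/2})$. After this replacement $a,b,c$ are the same in all the replicas. The two arguments of $e$ coincide with probabilities $1$, $1/2$ and $1/3$ in the three terms. Since $\frac12\int e^2=1$, the terms combine to $\E(c-ab)^2$. This is the integrand of (\ref{G}).

Now integrate over a truncation $\lambda$ of $\nu$. Both $|(e,\mathcal Me)|$ and, by (\ref{cov}), $(c-ab)^2$ are at most $\prod\theta_i^2$. Hence
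\[
\big|t_2^{-1}(e,S_A^{r+1}e)-G_r(A)\big|\le2rt_2^{r-1}\int\theta^2\,\de(\nu-\lambda)+c_{r,\lambda}\Big(|W|+\big(\E s^2-q_A(x)\big)^{1/2}\Big).
\]
Put $A=A_n$ and let $n\to\infty$, using Lemma \ref{L2}(a). Then pass to the limit in $W$, and finally let $\lambda\uparrow\nu$.
\end{pf}

\noindent{\it Proof of Theorem \ref{T2}.} Intervals as in Lemma \ref{L5} always exist; take $x\uparrow1$. Since $0\le S\le1$, the numbers $G_r$ are the moments of a weak limit of positive measures on $[0,1]$. In particular $G_{r+1}\le G_r\le G_0\le1$.

Let $v=0$ and $t_2\le1$. By (\ref{df}), $\cP$ is convex, and $0$ is a critical point because $\cT0=0$. So $A_*=0$ and $S=K$. This proves (a), and also (b) for $v=0$, $t_2=1$. In the other cases of (b), $q$ is not constant by Proposition \ref{P1}(a). We proceed in three steps.

\subsubsection*{A small deformation}

We choose a sequence of pairs of continuity points $x<x'$ of $q$, with intervals $W=(x,2x'-x)\subset(0,1)$, such that
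\begin{equation}\label{win}
|W|\to0,\qquad\Delta(x)\to0,\qquad\ell:=\|q-q(x')\|_{L^2(W)}>0,\qquad(1-x)\Delta(x')\le\ell ,
\end{equation}
and such that $q=q(x')$ to the right of $W$. If $x_*<1$, take $x'=x_*$ and $x\uparrow x_*$, and use Proposition \ref{P1}(b).

If $x_*=1$, pick $a\in(0,1)$ such that all $x_i=1-a2^{-i}$ are continuity points, and take $(x,x')=(x_i,x_{i+1})$. Then
\[
\ell\ge(a2^{-i-2})^{1/2}\big(\Delta(x_{i+1})-\Delta(x_{i+2})\big).
\]
Suppose that the last inequality in (\ref{win}) failed for all large $i$. Then $\Delta(x_{i+2})\ge(1-2^{1-i/2})\Delta(x_{i+1})$ for these $i$, which would force $\Delta(1-)>0$. So (\ref{win}) holds along a subsequence.

Let $\bar q$ be the mean of $q$ on $W$, and let $e\in P_2V$ be the unit vector in the direction of $(q-\bar q)1_W$. The value $q(x')$ is a median of $q$ on $W$. A median differs from the mean by at most one standard deviation, so $\ell^2\le2\int_W(q-\bar q)^2$. Consequently
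\begin{equation}\label{eA}
(e,A_*)\ge\ell/2 .
\end{equation}
Let $\cC_x$ be the closure of the set of trial states without levels above $x$. It is stable under mixtures, mergers and the $D_\theta$, and hence under $\cT$. Its elements have constant pair overlap on $W$. Therefore
\begin{equation}\label{eB}
(e,C)=0\qquad\text{for all }C\in\cC_x .
\end{equation}

Take a reduced minimizing sequence $A_n$ and put $B_n=A_n[x,x']\in\cC_x$. By Lemma \ref{L4},
\begin{equation}\label{sup}
\limsup_nd(A_n,B_n)=O(\Delta(x)).
\end{equation}
In the first bound of that lemma, the term $q(y_I')-q(y_I)$ is at most $|q(y_I)-q(x')|+\Delta(x')$. It vanishes unless $x\le x_{ab}<x_{ac}$ for some replicas $a,b,c$, and this event has probability at most $k^3(1-x)^2$. With (\ref{win}) we get
\begin{equation}\label{L2n}
\limsup_n\|Q_k(A_n)-Q_k(B_n)\|_{L^2}\le k^2\big(k\ell+k^{3/2}(1-x)\Delta(x')\big)\le2k^4\ell .
\end{equation}

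\subsubsection*{The strong bonds}

For the L\'evy spin glass the $t_k$ decay too slowly to sum (\ref{L2n}). We therefore treat the strongest bonds separately. Write $\nu=\lambda+\lambda'$, where $\lambda'$ is the restriction of $\nu$ to $\{|\theta|>\theta_0\}$. Choose $\theta_0<1$ so that $\lambda'$ has mass at most $1/2$. The eigenvalues of $K_\lambda$ are at most $t_2\theta_0^{k-2}$, so that
\[
\limsup_n\|K_\lambda(B_n-A_n)\|\le c_1\ell ,
\]
where $c_1$ depends only on $\beta$ and $\nu$.

For $A\in\cC$, the map $C\mapsto H_v*\cN_\lambda A*\cN_{\lambda'}C$ is a contraction of $\cC$ with ratio $1/2$, by (\ref{dN}). Call its fixed point $\hat A$. Then
\[
\hat A_*=A_*,\qquad\|\hat B-\hat A\|\le2\|K_\lambda(B-A)\|,\qquad\hat B\in\cC_x\ \text{ if }B\in\cC_x .
\]
The map $A\mapsto\hat A$ is also uniformly continuous for $d$. Indeed, this holds for the $j$th iterate started from $0$, by Lemma \ref{L2}(b). That iterate is an average over a Galton-Watson tree of strong bonds, cut at depth $j$. The tree reaches this depth with probability at most $2^{-j}$. So the iterates converge in $d$, uniformly in $A$.

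We conclude that $\hat A_n\to A_*$ and that
\begin{equation}\label{hat}
\limsup_n\|\hat B_n-\hat A_n\|_K\le2\sqrt{t_2}\,c_1\ell .
\end{equation}
By (\ref{sup}), $\limsup_nd(\hat A_n,\hat B_n)$ tends to zero along our sequence of intervals.

\subsubsection*{Iteration}

Fix $r\ge1$. Put $A_{n,j}=\cT^j\hat A_n$ and $\zeta_{n,j}=\cT^j\hat B_n-A_{n,j}$. By (\ref{dN}),
\[
K^{1/2}\zeta_{n,j+1}=\bar S_{n,j}K^{1/2}\zeta_{n,j},\qquad\bar S_{n,j}=\int_0^1S_{\cT(A_{n,j}+t\zeta_{n,j})}\,\de t .
\]
By Lemma \ref{L2}(a,b), $\limsup_n\|\bar S_{n,j}-S_{A_{n,j+1}}\|$ tends to zero along the intervals, for each $j<r$. Moreover $A_{n,j}\to A_*$, so that $S_{A_{n,j}}\to S$ strongly. All these operators are self-adjoint, with norm at most $t_2$.

The state $\cT^r\hat B_n$ still lies in $\cC_x$. Using (\ref{eA}) and (\ref{eB}), then moving the operators onto $e$ and using (\ref{hat}), we obtain
\[
\frac{\sqrt{t_2}\,\ell}2\le\lim_n\big|(e,K^{1/2}\zeta_{n,r})\big|\le\big(\|S^re\|+o(1)\big)\,2\sqrt{t_2}\,c_1\ell .
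\]
Here $o(1)$ tends to zero along the intervals, at fixed $r$. The amplitude $\ell$ of the deformation cancels, and $\liminf_W\|S^re\|\ge1/(4c_1)$. Lemma \ref{L5} now gives
\[
G_{2r-1}\ge\frac1{16\,c_1^2t_2}\qquad\text{for every }r\ge1 .
\]
By monotonicity the same bound holds for all $G_r$. Finally $\|S^r\|\ge1/(4c_1)$ for every $r$. Together with $0\le S\le1$ this implies $\|S\|=1$, so that $0$ lies in the spectrum of $\He=1-S$. \hfill$\square$

\section{Summary}\label{sum}

We have determined the stability of the M\'ezard-Parisi solution for symmetric couplings satisfying (\ref{nu}). In zero field the bottom of the spectrum of the Hessian is $\max(1-t_2,0)$ at every positive temperature. The replicon, which turns negative at the replica-symmetric saddle-point, is thus restored exactly to zero. Accordingly $G_r$ decays exponentially above $T_c$ and converges to a positive limit at and below $T_c$. In a Gaussian random field every solution that breaks replica symmetry is marginal in the same sense.

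Several questions remain open. A uniform field cannot be split into two independent symmetric halves, so our positivity argument does not apply to it. L\'evy exponents $\alpha\le1$ are excluded by (\ref{nu}). We have located a zero mode at the level of pure states, whereas one expects zero modes at all levels of the hierarchy. Finally, the passage to finite systems in appendix \ref{finite} needs bounded couplings and relies on a small perturbation of the Hamiltonian.

\appendix

\section{Failure of replica symmetry in zero field}\label{RS}

We prove Proposition \ref{P1}(a). Suppose that $v=0$, $t_2>1$ and that $q$ is constant. Then $A_*$ is a limit of states with $L=0$, so the $Q_k(A_*)$ are the moments of a symmetric random variable $s$. This variable is not identically zero. Otherwise $S=K$ would have norm $t_2>1$, contrary to Theorem \ref{T1}.

The equation $\cT A_*=A_*$ says that $s$ has the law of $\tanh\sum_i\varepsilon_iu_i$, where $u_i=\artanh|\theta_is_i|$ and the $\varepsilon_i$ are fair signs. Since $u_i\le\beta|J_i|$, the sum has a finite first moment by (\ref{nu}). For large couplings we may use $u_i^2\le\beta|J_i|\artanh|s_i|$, and it follows that $\E\sum u_i^2<\infty$.

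Let $B$ be the state in which the sign of $s$ has exponent $\delta$, while $|s|$ stays at the root. It is a limit of trial states, so $\cP(B)\ge\cP(A_*)$. Put $X=\ln\cosh\sum\varepsilon_iu_i$ and $b=\artanh(\theta s_1s_2)$. From (\ref{P}),
\[
\cP(B)-\cP(A_*)=\frac1\delta\,\E\ln\E_\varepsilon e^{\delta(X-\E_\varepsilon X)}-\frac1{2\delta}\int\E\ln\cosh(\delta b)\,\de\nu .
\]
By the bounded differences inequality the first logarithm lies between $0$ and $\frac12\delta^2\sum u_i^2$. Dominated convergence therefore allows us to remove the truncation of $\nu$ and then to let $\delta\to0$. We obtain
\begin{equation}\label{ES}
\E\Var_\varepsilon X\ge\frac12\int\E b^2\,\de\nu .
\end{equation}

Expand $X=\sum_I\hat X_I\prod_{i\in I}\varepsilon_i$. Only sets of even size occur. The discrete derivative of $X$ in $\varepsilon_i$ is $\artanh(\tanh u_i\tanh\sum_{j\ne i}\varepsilon_ju_j)$. The Mecke formula for Poisson processes and the fixed-point equation give
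\[
\int\E b^2\,\de\nu=\E\sum_I|I|\,\hat X_I^2 .
\]
So (\ref{ES}) forces $\hat X_I=0$ almost surely whenever $|I|\ge4$.

To see that this is impossible, use
\[
\ln\cosh y=\int_0^\infty\frac{1-\cos py}{p\sinh(\pi p/2)}\,\de p .
\]
Add four points $u_1,\dots,u_4$ to the Poisson process. The mean of their coefficient is
\[
-\int_0^\infty\prod_{i=1}^4\sin(pu_i)\,\frac{\phi(p)}{p\sinh(\pi p/2)}\,\de p ,
\]
where $\phi>0$ is the characteristic function of the symmetric infinitely divisible variable $\sum\varepsilon_iu_i$. This expression is continuous, and it is negative when $u_1=\dots=u_4>0$. The intensity of the $u_i$ has a positive point in its support. By the Mecke formula $\E\sum_{|I|=4}\hat X_I^2>0$, a contradiction.

\section{Rescaling the exponents}\label{resc}

We prove (\ref{scale}) for truncations of $\nu$, with bounds that do not depend on the truncation. Dividing the exponents by $c$ turns $\cE X$ into $g(c)=c\,\cE(X/c)$, which is convex in $c$. The second term of (\ref{P}) is therefore concave in $c$, and only the first term has to be estimated.

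Let $X$ be the logarithm of the site factor in (\ref{P}). Condition on the couplings, the field and the root variables, and put $\Lambda=\ln\E e^{8|X|}$. Then $|g|\le\Lambda$ on $[\frac12,\frac32]$. By convexity, the second difference of $g$ at $c=1$ with step $\delta$ is $O(\delta\Lambda)$.

Next, $g''(c)\le c^{-3}\E^{X/c}X^2$. In (\ref{tilt}) each $X_l$ is at least the conditional mean of $X$. By Jensen's inequality and Cauchy-Schwarz, the density of $\Pp^{X/c}$ has second moment at most $\E e^{4|X|/c}\le e^\Lambda$. Hence the second difference is also $O(\delta^2e^\Lambda)$. The first claim of (\ref{scale}) follows once we know that $\Lambda$ is uniformly integrable.

For this we use
\[
|X|\le2\beta|h|+2\beta\sum_{|\theta_i|>1/2}|J_i|+X',\qquad X'=\max_{\pm}\Big|\sum_{|\theta_i|\le1/2}\ln(1\pm\theta_is_i)\Big| .
\]
By (\ref{nu}) the first two terms are dominated by an integrable variable that does not depend on $A$. Since $\E s=0$, the exponential formula for Poisson processes gives the unconditional bound $\E e^{8X'}\le4e^{c_2t_2}$ with an absolute constant $c_2$. This proves uniform integrability.

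For the second claim let $B=A^{1-\delta}$. Raising the exponents of one of two independent arrays increases $\cE$. This follows from Jensen's inequality as long as the order of the levels is unchanged, and two levels of different arrays commute when their exponents cross. So $(B,D_\theta B)\le(A,D_\theta B)$. Let $g$ now correspond to $X=\ln(1+\theta s_1s_2)$, without conditioning. Then
\[
(B-A,D_\theta(B-A))\le(A,D_\theta A)-(B,D_\theta B)=g(1-\delta)-g(1)\le2\delta\big(g(\tfrac12)-g(1)\big).
\]
By Jensen's inequality and the symmetry of $s$,
\[
g(\tfrac12)\le\tfrac12\ln(1+\theta^2),\qquad g(1)\ge\tfrac12\ln(1-\theta^2).
\]
Hence $\|B-A\|_K^2\le4\delta\int\ln\cosh\beta J\,\de\nu$.

\section{Finite systems}\label{finite}

Let $v=0$, and let $\nu$ be finite with bounded support. The model (\ref{ham}) then lives on a Poisson random multigraph. In a finite system a pure state is selected by conditioning on a large fixed number of spins.

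\begin{corollary}\label{C}
Add to (\ref{ham}) a perturbation that is independent of the couplings and whose law is symmetric in the sites. Suppose that, along some sequence of sizes,
\begin{equation}\label{hyp}
\E\Big\langle\prod_{i\le p}\prod_{a\in I_i}\sigma_i^a\Big\rangle\longrightarrow\E\prod_{i\le p}Q_{I_i}(A_*)
\end{equation}
for all finite sets of replicas $I_1,\dots,I_p$ of even size. Then, along this sequence,
\[
\lim_{n\to\infty}\lim_{N\to\infty}\frac1N\,\E\sum_{i_0,\dots,i_r}\big\langle\Cov(\sigma_{i_0},\sigma_{i_r}\mid\sigma_1,\dots,\sigma_n)^2\big\rangle=G_r ,
\]
where the sum runs over the self-avoiding paths of length $r$.
\end{corollary}

Perturbations with the property (\ref{hyp}) are provided by Theorems 3.1 and 4.2 and Proposition 4.3 of \cite{Pan}. For each $\epsilon>0$ these results give a perturbation that changes the free energy per spin by $O(\sqrt\epsilon)$, together with a subsequential limit of the spin law. This law is a limit of mixtures of trial states, and its cavity functional is at most $\inf\cP+O(\sqrt\epsilon)$. The cavity functional is continuous in the spin law. Letting $\epsilon\to0$ slowly and applying Theorem \ref{T1} gives (\ref{hyp}).

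\medskip\noindent{\it Proof of Corollary \ref{C}.} By the Mecke formula we may add the path to the system at $r+1$ fixed sites other than $1,\dots,n$, and integrate its couplings against $\nu$. The error is $O(1/N)$. The result is the expectation of a bounded continuous function of the Gibbs marginal of $n+r+1$ spins, and this function is invariant under reversing any one spin. Approximate it by polynomials and use (\ref{hyp}). Its limit as $N\to\infty$ is then the same as its limit along a reduced minimizing sequence $A_j$.

For a trial state, let $\gamma$ be the sampled leaf. Sample further leaves $\gamma_1,\dots,\gamma_p$ independently. Let $\hat\gamma$ be the one that maximizes $n^{-1}\sum_{i\le n}\sigma_is_i^{\gamma_l}$. Given the leaves, this sum has mean $q_{A_j}(x_{\gamma\gamma_l})$ and variance at most $1/n$. The arrays at the sites of the path are independent of $\gamma$ and $\hat\gamma$. At each of these sites, therefore,
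\[
\E(s^\gamma-s^{\hat\gamma})^2\le2\Big(\E s^2-\E\max_{l\le p}q_{A_j}(x_{\gamma\gamma_l})\Big)+\frac{4p}{\sqrt n} .
\]
The right-hand side vanishes when $j$, then $n$, then $p$ tend to infinity, because $\max_lx_{\gamma\gamma_l}\to1$.

Adding the path changes the weights by bounded factors, and the one- and two-point functions of the chain are Lipschitz in $s_0,\dots,s_r$. So these functions are asymptotically determined by $\sigma_1,\dots,\sigma_n$. The conditional covariance may then be replaced by $\Cov_\gamma$, which gives (\ref{G}). \hfill$\square$

\end{document}
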